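\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Simple Proof of the Detection--Capacity Tradeoff\\ in Streaming Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alerting system can pass only a few of the events it scores to a human inspector. For Poisson arrivals, Hassanzadeh, Dervovic, Assefa, Reddy and Veloso stated lower bounds on the fraction of rare events that such a system detects. We give an elementary proof of their central bound, the one for dynamic thresholds, at full strength and for every ordered family of threshold curves. It rests on one observation: an extra arrival never helps another event get inspected. The same observation proves their bound for batch processing, and it replaces an invalid step in both original arguments. Their bounds for static thresholds and random sampling are false as stated. We give counterexamples and derive corrected versions.
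\end{abstract}

\section{Introduction}
In fraud detection and similar monitoring tasks, a classifier scores each incoming event, and an inspector with a fixed budget decides immediately whether to examine it. A natural measure of such a system is the expected fraction of frauds that it examines. Hassanzadeh et al.~\cite{source} state a lower bound on this fraction for each of four selection methods. They do not label one bound as their main theorem. We take it to be the bound for dynamic thresholds \cite[Theorem 4]{source}, which concerns the real-time method behind their main conclusion.

Let $D$ be the number of frauds detected and $M$ the number that arrive. The difficulty is that the numerator and denominator of $D/M$ are dependent. The argument in \cite[Appendix D]{source} separates them by asserting that $\E[x/y]\ge \E[x]/\E[y]$ whenever $\E[x]\ge0$. This is false: if $(x,y)$ is equally likely to be $(0,1)$ or $(2,2)$, the two sides are $1/2$ and $2/3$. To compute $\E[D]$, that argument splits off two Poisson processes for each threshold curve and asks which of them produces each inspection.

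\paragraph{Contributions}
\begin{itemize}
\item We show that $D/M$ has mean at least $\E[D]/\E[M]$ for every method under which arrivals can only displace one another (Lemma~\ref{lem:ratio}). This one short lemma serves all four methods.

\item We deduce the dynamic-threshold bound (Theorem~\ref{thm:DT}). The whole proof is Appendices~\ref{app:ratio} and~\ref{app:DT}. It needs no family of split processes, no superposition and no competition between processes, because $\E[D]$ comes from conditioning on one arrival at a time. The only property of the curves that it uses is their order, so it also covers ordered curves estimated from earlier data.

\item We obtain the batch bound at full strength in the same way (Theorem~\ref{thm:BP}).

\item We disprove Theorems 1, 2 and 5 of \cite{source} as stated (Sec.~\ref{sec:examples}) and prove corrected bounds (Theorems~\ref{thm:FT} and~\ref{thm:RS}).
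\end{itemize}

\section{Related Work}
The model and the bounds that we revisit come from \cite{source}, and we know of no other argument for its dynamic-threshold bound. The threshold curves are due to Albright~\cite{albright}, who derived them for sequential assignment with random arrival times. The work in \cite{dervovic} learns these curves from data and applies them to fraud detection. Its guarantees concern the total reward, so no random denominator appears.

Our tools are classical. The monotonicity that we use is the deterministic form of monotonicity for contention resolution schemes~\cite{cvz}, where it is also combined with a correlation inequality. The inequality needed here is Chebyshev's~\cite{hlp}, and we include its usual one-line proof. The conditioning that gives $\E[D]$ is the device behind Wald's identity. What we add is the use of these tools to bound the detection rate.

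The factor $1-e^{-n}n^n/n!$ in our static bound is well known from posted pricing~\cite{yan} and from static thresholds in the prophet secretary problem~\cite{arnosti}. More recently, \cite{fraiman} uses an expression of the same form as the static bound of \cite{source} as a population-level metric, and \cite{chan} studies capacity-matching thresholds through a fluid model.

\section{Problem Formulation}
We work in the model of \cite{source}. Each transaction has a label $Y\in\{0,1\}$ and a score $S\in[0,1]$. It is a fraud, meaning $Y=1$, with probability $\beta\in(0,1)$. Given $Y=y$, the score has density $f_y$ and distribution function $F_y$. The unconditional density and distribution function are $f_S$ and $F_S=(1-\beta)F_0+\beta F_1$.

\paragraph{Transaction Arrival Process:}
Arrival times form a non-homogeneous Poisson process on $[0,\tau]$ with continuous rate $\lambda(t)$, and $\Lambda=\int_0^\tau\lambda(t)\,dt>0$. Given the times, the pairs $(S,Y)$ are i.i.d. There are $N$ arrivals, of which $M$ are frauds and $N_0=N-M$ are not. We write $\mu=\E[M]=\beta\Lambda$.

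\subsection{Objective}
A capacity $k\in[0,1]$ allows $n=\lfloor k\Lambda\rfloor$ inspections. We assume $n\ge1$, since otherwise nothing is inspected. If $D$ frauds are selected, the detection rate is
\begin{equation}\label{eq:objective}
\Psi(k)=\E\,[\,D/M \mid M\ge1\,].
\end{equation}
The definition in \cite{source} leaves the case $M=0$ unspecified. Setting $0/0=1$ gives $e^{-\mu}+(1-e^{-\mu})\Psi\ge\Psi$, so our bounds hold under that convention too. Setting $0/0=0$ multiplies $\Psi$, and hence our bounds, by $1-e^{-\mu}$. Some such loss is then unavoidable: for $F_0=F_1$ and $\beta\to0$, that rate tends to zero while the bound of Theorem~\ref{thm:DT} stays constant.

\subsection{Inspection Sampling Methods}\label{sec:methods}
\paragraph{Static Thresholds:} Select the first $n$ arrivals with score above a constant $\alpha$, or all of them if there are fewer.

\paragraph{Dynamic Thresholds:} Fix measurable curves
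\begin{equation}\label{eq:order}
\infty=\alpha_0(t)\ge\alpha_1(t)\ge\dots\ge\alpha_n(t),\qquad t\in[0,\tau].
\end{equation}
With $b$ inspections left, select an arrival at time $t$ exactly when its score exceeds $\alpha_b(t)$. The method of \cite{source} uses Albright's critical curves. Their order \eqref{eq:order} is part of their description there, and we verify it independently in Appendix~\ref{app:order}.

\paragraph{Random Sampling:} Select a uniformly random set of $\min\{n,N\}$ arrivals.

\paragraph{Batch Processing:} At time $\tau$, select the $\min\{n,N\}$ arrivals with the highest scores.

\section{Detection Rate--Inspection Capacity Tradeoff}
A \emph{stream} is a finite set of transactions. We ignore ties in times and scores, which have probability zero.

\begin{definition}
A deterministic selection method is \emph{monotone} if adding a transaction to a stream never causes a previously unselected transaction of that stream to be selected.
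\end{definition}

\begin{lemma}\label{lem:ratio}
Every monotone method satisfies $\Psi(k)\ge \E[D]/(\beta\Lambda)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

For each method it therefore suffices to check monotonicity and to compute $\E[D]$. We write
\[
q(a)=\frac{1-F_1(a)}{1-F_S(a)}.
\]
When the denominator vanishes so does the numerator, and we set $q(a)=0$.

\subsection{Static Thresholds}
The claim of \cite[Theorem 1]{source} is that the detection rate is at least
\[
B(k,\alpha)=(1-F_1(\alpha))\min\Big\{\frac{k-1/\Lambda}{1-F_S(\alpha)},\,1\Big\}.
\]
Its derivation moves an expectation inside a minimum. Correcting this costs the factor $\gamma_n=1-e^{-n}n^n/n!$, which is at least $1-1/\sqrt{2\pi n}$ by Stirling's bound.

\begin{theorem}\label{thm:FT}
Let $H$ be the number of scores above $\alpha$, a Poisson variable with mean $\nu=\Lambda(1-F_S(\alpha))$. If $\nu>0$, then
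\[
\Psi_{FT}(k)\ \ge\ \frac{q(\alpha)}{\Lambda}\,\E\min\{n,H\}
\ \ge\ \gamma_n(1-F_1(\alpha))\min\Big\{\frac n\nu,1\Big\}
\ \ge\ \gamma_n B(k,\alpha).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:FT}.
\end{proof}

The middle bound equals $\gamma_n\min\{nq(\alpha)/\Lambda,\,1-F_1(\alpha)\}$. If $q$ is nondecreasing on $\{F_S<1\}$, this bound is largest when $\nu=n$. In this sense the threshold of \cite[Theorem 2]{source} is the right one, up to rounding.

\subsection{Dynamic Thresholds}
Let $\sigma_j$ be the time of the $j$th inspection, with $\sigma_0=0$ and with $\sigma_j=\infty$ if that inspection never occurs. The waiting times are $T_j=\sigma_j-\sigma_{j-1}$. The $j$th inspection is made against the curve with index $\rho(j)=n-j+1$.

\begin{theorem}[Main theorem]\label{thm:DT}
For any curves satisfying \eqref{eq:order},
\begin{equation}\label{eq:DT}
\Psi_{DT}(k)\ \ge\ \frac1\Lambda\sum_{j=1}^{n}
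\E\Big[q\big(\alpha_{\rho(j)}(T_1+\dots+T_j)\big)\Big],
\end{equation}
where an inspection that does not occur by time $\tau$ contributes zero. Given $T_1,\dots,T_{j-1}$ with $\sigma_{j-1}\le\tau$, the time $T_j$ has density
\begin{equation}\label{eq:density}
f_{T_j}(t)=m_j(\sigma_{j-1}+t)\exp\Big(-\int_0^t m_j(\sigma_{j-1}+u)\,du\Big)
\end{equation}
on $[0,\tau-\sigma_{j-1}]$, where $m_j(t)=\big(1-F_S(\alpha_{\rho(j)}(t))\big)\lambda(t)$. The remaining mass is the probability of no further inspection.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:DT}.
\end{proof}

For Albright's curves this is \cite[Theorem 4]{source}. There the expectation is written as an iterated one over $T_1,\dots,T_j$, and the restriction to $[0,\tau]$, the domain of $\lambda$ and of the curves, is implicit.

\subsection{Random Sampling}
The claim of \cite[Theorem 5]{source} is $\Psi_{RS}(k)\ge k-1/\Lambda$. It needs a correction because fewer than $n$ transactions may arrive.

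\begin{theorem}\label{thm:RS}
Random sampling satisfies
\[
\Psi_{RS}(k)\ \ge\ \frac{\E\min\{n,N\}}{\Lambda}\ \ge\ \Big(k-\frac1\Lambda\Big)\Prob(N\ge n).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:RS}.
\end{proof}

\subsection{Batch Processing}
Let $S^{(y)}_{(i)}$ be the $i$th smallest score in class $y$, with $S^{(0)}_{(i)}=-\infty$ for $i\le0$. For $j\le\min\{n,M\}$, let $F_{W_j}$ be the distribution function, given $(N_0,M)$, of
\[
W_j=S^{(0)}_{(N_0-n+j)}-S^{(1)}_{(M-j+1)}.
\]

\begin{theorem}\label{thm:BP}
Batch processing satisfies
\[
\Psi_{BP}(k)\ \ge\ \frac1{\beta\Lambda}\,\E\Big[\sum_{j=1}^{\min\{n,M\}}F_{W_j}(0)\Big].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:BP}.
\end{proof}

This is \cite[Theorem 6]{source}, where $F_{W_j}$ is written as a double integral of the densities of the two conditionally independent order statistics.

\section{Examples}\label{sec:examples}
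These examples show that the corrections above are needed and that \eqref{eq:order} cannot be dropped. None of the proofs depends on them. By the \emph{perfect classifier} we mean that $F_0$ is uniform on $[0,\frac12]$ and $F_1$ is uniform on $[\frac12,1]$.

\paragraph{Static Thresholds:}
Take the perfect classifier with $\beta\le\frac12$ and $\Lambda\ge2$. Since $\Prob(M>n)>0$, the detection rate is below $1$ under each of the conventions for $M=0$. However, $B(\beta+1/\Lambda,\frac12)=1$, which refutes \cite[Theorem 1]{source}.

Theorem 2 of \cite{source} claims that $\alpha^*=F_S^{-1}(1-k)$ is optimal and achieves at least $1-F_1(\alpha^*)$. At $k=\beta$ this value is $1$, so the bound fails. For $1/\Lambda\le k<\beta$, optimality fails too. The threshold $\frac12$ always catches the largest possible number of frauds, $\min\{n,M\}$, whereas $\alpha^*>\frac12$ misses a lone fraud with positive probability.

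\paragraph{Sharpness of $\gamma_n$:}
Let $F_0=F_1$ be uniform on $[0,1]$, and take $\Lambda\ge n+1$ and $\alpha=1-n/\Lambda$. Selection is now independent of the labels. Symmetry and dominated convergence give, as $\beta\to0$,
\[
\Psi_{FT}(k)=\E\Big[\frac{\min\{n,H\}}{N}\cdot\frac{1-(1-\beta)^N}{1-e^{-\beta\Lambda}};\ N\ge1\Big]
\longrightarrow\frac{\E\min\{n,H\}}{\Lambda}=\frac{\gamma_n n}{\Lambda},
\]
with the last equality computed in Appendix~\ref{app:FT}. Also $B(k,\alpha)\to n/\Lambda$ as $k\uparrow(n+1)/\Lambda$. So for each $n$, no constant larger than $\gamma_n$ can multiply $B$ in Theorem~\ref{thm:FT}.

\paragraph{Unordered Curves:}
Take the perfect classifier, $n=2$, $\alpha_1\equiv\frac12$ and $\alpha_2\equiv1-\varepsilon/2$. Given $M=m\ge1$, a first inspection occurs if some fraud exceeds $\alpha_2$, and a second occurs if one of the first $m-1$ frauds does. Hence
\[
\E[D\mid M=m]=2-(1-\varepsilon)^m-(1-\varepsilon)^{m-1}.
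\]
After division by $\varepsilon$, this is at most $2m$ and tends to $2m-1$ as $\varepsilon\to0$. Therefore
\[
\frac{\Psi}{\varepsilon}\to 2-\E[1/M\mid M\ge1]
\qquad\text{and}\qquad
\frac{\E[D]}{\varepsilon\mu}\to 2-\frac1{\E[M\mid M\ge1]}.
\]
The first limit is strictly smaller, by Jensen's inequality. The right side of \eqref{eq:DT} equals $\E[D]/\mu$ for any curves, by \eqref{eq:count} below, so \eqref{eq:DT} fails for small $\varepsilon$. A proof of Theorem~\ref{thm:DT} must therefore use some property of the curves, which the argument in \cite{source} does not do.

\paragraph{Random Sampling:}
Take $k=1$ and $\Lambda=n$. When $N\ge n+\sqrt n$, each transaction is missed with probability at least $1/(1+\sqrt n)$. Under each of the conventions for $M=0$,
\[
1-\Psi_{RS}(1)\ \ge\ \frac{\Prob(N\ge n+\sqrt n)-e^{-\beta n}}{1+\sqrt n}.
\]
The numerator has a positive limit by the central limit theorem. The right side thus exceeds $1/n$ for large $n$, which refutes \cite[Theorem 5]{source}.

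\section{Conclusions}
When arrivals compete for a fixed budget, more frauds in a stream can only lower the chance that a given one is caught. This fact bounds the detection rate by an expected count, and gives the dynamic-threshold and batch bounds of \cite{source} along with corrected static and random-sampling bounds. We have not considered the end-to-end upper bound of that paper. Lemma~\ref{lem:ratio} relies on the frauds being an i.i.d.\ sample independent of the other traffic, and it would be useful to know what replaces it for renewal or clustered arrivals.

\appendix

\section{Non-Homogeneous Poisson Process}
We use two textbook properties of marked Poisson processes \cite{dvj,kingman}.

\begin{proposition}[Construction from i.i.d.\ points]\label{prop:iid}
The stream can be generated from three independent objects: the non-fraudulent transactions, a Poisson variable $M$ with mean $\mu$, and an i.i.d.\ sequence $Z_1,Z_2,\dots$ of (time, score) pairs with density $\lambda(t)f_1(s)/\Lambda$. The frauds are $Z_1,\dots,Z_M$, not indexed in time order.
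\end{proposition}

\begin{proposition}[Strong Markov property]\label{prop:markov}
Given the history up to a stopping time $\sigma$, on the event $\sigma\le\tau$, the later (time, score) pairs form a Poisson process on $(\sigma,\tau]\times[0,1]$ with intensity $\lambda(t)f_S(s)$. In particular, a region $R$ of this strip is empty with probability $\exp(-\int_R\lambda(t)f_S(s)\,dt\,ds)$.
\end{proposition}

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
Generate the stream as in Proposition~\ref{prop:iid}. For $m\ge1$, let $r_m$ be the probability that $Z_1$ is selected when the frauds are $Z_1,\dots,Z_m$. Adding $Z_{m+1}$ cannot help $Z_1$, so $r_{m+1}\le r_m$. By symmetry, $\E[D\mid M=m]=mr_m$.

Let $K$ and $K'$ be independent, each distributed as $M$ given $M\ge1$, so that $\Psi=\E[r_K]$. Taking expectations in $(K-K')(r_K-r_{K'})\le0$ gives
\[
\E[Kr_K]\le\E[K]\,\E[r_K].
\]
Multiplying by $\Prob(M\ge1)$ turns this into $\E[D]\le\beta\Lambda\,\Psi$. \qed

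\section{Proof of Theorem~\ref{thm:FT}}\label{app:FT}
Apply Theorem~\ref{thm:DT}, which is proved independently below, with $\alpha_1=\dots=\alpha_n\equiv\alpha$. There are $\min\{n,H\}$ inspections and each contributes $q(\alpha)/\Lambda$. This gives the first inequality.

Regard $g(\nu)=\E\min\{n,H\}$ as a function of the Poisson mean. Its derivative $\Prob(H<n)$ is positive and decreasing in $\nu$, and $g(0)=0$. Hence $g(\nu)\ge g(n)\min\{\nu/n,1\}$. With $p_h=e^{-n}n^h/h!$ and $p_{-1}=0$,
\[
n-g(n)=\sum_{h=0}^n(n-h)p_h=n\sum_{h=0}^n(p_h-p_{h-1})=np_n.
\]
So $g(n)=\gamma_n n$ and $g(\nu)\ge\gamma_n\min\{\nu,n\}$, which gives the second inequality. The third follows from $n>k\Lambda-1$. \qed

\section{Proof of Theorem~\ref{thm:DT}}\label{app:DT}
\paragraph{Monotonicity:}
Run the method on a stream and on the same stream with one transaction added. Let $b$ and $b'$ be the respective remaining budgets. We claim that $b'\le b$ throughout. The budgets start equal, and the added transaction can only lower $b'$. At a shared arrival, either $b'=b$ and both runs decide alike, or $b'\le b-1$ and $b$ falls by at most one. This proves the claim. By \eqref{eq:order}, every shared arrival faces at least as high a threshold in the second run as in the first, so the method is monotone.

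\paragraph{Expected Count:}
Number the arrivals in time order, and let $A_i$ be the threshold that arrival $i$ faces. Condition on all arrival times and on the first $i-1$ scores. This fixes $A_i$ and leaves the law of $(S_i,Y_i)$ unchanged. Therefore
\[
Y_i\one\{S_i>A_i\}\qquad\text{and}\qquad \beta\,q(A_i)\one\{S_i>A_i\}
\]
have the same conditional mean, namely $\beta(1-F_1(A_i))$. The indicator says that arrival $i$ is selected, and the $j$th selected arrival faces the threshold $\alpha_{\rho(j)}(\sigma_j)$. Summing over $i$ gives
\begin{equation}\label{eq:count}
\E[D]=\beta\,\E\Big[\sum_{j\ge1:\ \sigma_j\le\tau}q\big(\alpha_{\rho(j)}(\sigma_j)\big)\Big].
\end{equation}
Lemma~\ref{lem:ratio} now gives \eqref{eq:DT}.

\paragraph{Waiting Times:}
For $0\le t\le\tau-\sigma_{j-1}$, we have $T_j>t$ exactly when no arrival in $(\sigma_{j-1},\sigma_{j-1}+t]$ lies above the curve $\alpha_{\rho(j)}$. By Proposition~\ref{prop:markov}, this has conditional probability $\exp(-\int_0^t m_j(\sigma_{j-1}+u)\,du)$. Differentiating gives \eqref{eq:density}. \qed

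\section{Proof of Theorem~\ref{thm:RS}}\label{app:RS}
Replace the scores by independent uniform variables. Random sampling then amounts to selecting the $\min\{n,N\}$ highest scores, which is monotone because an added transaction cannot improve another's rank. Selection is independent of the labels, so
\[
\E[D]=\beta\,\E\min\{n,N\}\ge\beta n\,\Prob(N\ge n).
\]
Apply Lemma~\ref{lem:ratio} and $n>k\Lambda-1$. \qed

\section{Proof of Theorem~\ref{thm:BP}}\label{app:BP}
Selecting the highest scores is monotone, as just noted. We count the detected frauds as in \cite{source}. The fraud with the $j$th highest score has $j-1$ frauds above it, so it is selected exactly when $j\le n$ and at most $n-j$ non-frauds are above it. The latter condition says that the $(n-j+1)$th highest non-fraud score is lower or does not exist, that is, $W_j\le0$. Hence
\[
\E[D\mid N_0,M]=\sum_{j=1}^{\min\{n,M\}}F_{W_j}(0),
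\]
and Lemma~\ref{lem:ratio} completes the proof. \qed

\section{Order of the Critical Curves}\label{app:order}
For completeness, we check that the curves used in \cite{source} satisfy \eqref{eq:order}. Let $\phi(a)=\E\max\{S-a,0\}$, which is nonnegative and nonincreasing, with $\phi(\infty)=0$. The curves are defined by
\[
\alpha_j'(t)=-\lambda(t)\big(\phi(\alpha_j(t))-\phi(\alpha_{j-1}(t))\big),\qquad \alpha_j(\tau)=0,\qquad j=1,\dots,n.
\]
First, $\alpha_1'=-\lambda\phi(\alpha_1)\le0$. Suppose that $\alpha_{j-1}'\le0$ for some $j\ge2$, and put $d=\alpha_j-\alpha_{j-1}$. Wherever $d>0$, the equation gives $\alpha_j'\ge0$ and so $d'\ge0$. Thus $d$ cannot return to zero once it is positive. Since $d(\tau)=0$, we get $\alpha_j\le\alpha_{j-1}$ on $[0,\tau]$. The equation then gives $\alpha_j'\le0$, which continues the induction. \qed

\end{document}
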